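# How Much Can Sequential PAC Learning Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Greiner asked how large an advantage a pac-learner can gain, in principle, by choosing its sample size on-line. We show that in any distribution-free task, a procedure with failure probability $\delta$ and worst-case expected sample size $n$ can be replaced by one with failure probability $2\delta$ and a *fixed* sample of size $O(n\sqrt{\ln(1/\delta)})$, with no loss of accuracy. Restarting on fresh data would cost a factor $\ln(1/\delta)$, and the square root is optimal. For binary learners that return a given hypothesizer's output on a subsample, as those of Schuurmans and Greiner do, the largest possible advantage is $\Theta(\min\{\sqrt{\ln(1/\delta)},\ \ln(1/\epsilon)\})$. We also construct finite multiclass problems on which a sequential proper learner beats *every* fixed-size proper learner of the same accuracy by a factor $\Omega(\ln^{1/3}(1/\delta))$.

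## 1 Introduction

We study two ways of gathering data for a classifier. A *fixed-size* learner announces in advance how many random examples it wants. A *sequential* learner reads examples until it is satisfied, and is charged for the expected number. Each must return a hypothesis of error at most $\epsilon$, with high probability, for every target in a known class $C$ and every distribution on the domain [Valiant, 1984].

**Motivation:** Schuurmans and Greiner [1995a] compared two sequential procedures, R and S, with the procedure F that collects one large sample and fits it. In their experiments S used many times fewer examples than the known bounds prescribe for F. This could mean that the bounds are loose, or that stopping rules have an inherent advantage. They left the possible size of such an advantage open. To measure it, we must compare the *best* learners of the two types on the same problem.

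### 1.1 Sequential learning theory

**Problem:** A *task* consists of a family $\mathcal P$ of distributions on examples and, for each $P\in\mathcal P$, a set of acceptable outputs. It is *distribution-free* if, whenever $P\in\mathcal P$, every distribution with a bounded density with respect to $P$ also lies in $\mathcal P$. Pac-learning is such a task, because reweighting examples does not change their labels. Learners may be randomized, and we make the usual measurability assumptions.

**Definition 1 (Advantage)** *Fix a task and a kind of learner. Among learners of this kind that fail with probability at most $\delta$ under every $P\in\mathcal P$, let $n^*(\delta)$ be the infimum of the worst-case expected sample size, and let $m^*(\delta)$ be the least fixed sample size. The* advantage *of sequential learning is $m^*(2\delta)/n^*(\delta)$.*

The factor 2 favors the fixed-size learner, so our separations also hold when both sides use the same $\delta$.

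We consider three restricted kinds of learner. A *proper* learner may return any member of $C$. The other two are built on a consistent *hypothesizer* $H$, which maps each realizable list of examples to a concept in $C$ that agrees with it.

- A *subsample learner* returns $H(\sigma)$, where $\sigma$ lists some of its observations, in any order, each at most once. Procedures F, R and S are subsample learners.
- A *replay learner* may also list an observation several times.

All of these learners know $C$ and $H$ and have unlimited computation.

**Results:** For binary classes, Schuurmans and Greiner [1995b] showed that stopping saves at most constant and possibly logarithmic factors. If arbitrary hypotheses are allowed, the logarithm can be ruled out. Hanneke [2016] learns any class of VC dimension $d$ from $O((d+\ln(1/\delta))/\epsilon)$ examples, and sequential learners need this many too (see Section 3). Similarly, Fawzi *et al.* [2022] found only a constant worst-case advantage in testing identity and closeness of distributions.

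### 1.2 Issue

Hanneke's learner returns a majority vote, so it is of none of the three kinds above. Consistent hypothesizers can need an extra factor $\ln(1/\epsilon)$ [Auer and Ortner, 2007], and so can optimal proper learners [Bousquet, *et al.*, 2020]. These results do not say whether a stopping rule can ever recover that factor. For general tasks, the best conversion we know of that preserves the success criterion is to truncate and restart (*cf.* [Haussler, *et al.*, 1991; Luby, *et al.*, 1993]), at a cost of $\ln(1/\delta)$.

**Example:** Sample from a distribution on $N$ points, and let $T_0$ be the time of the first repeat. By Maclaurin's inequality, the uniform distribution is the slowest:

$$
\Pr\{T_0>u\}\le\prod_{i<u}\Big(1-\frac iN\Big)\le e^{-u(u-1)/2N},
\qquad ET_0\le 2+\sqrt{\pi N/2}. \tag{1}
$$

To see a repeat with probability $1-\delta$, a fixed sample must exceed this mean by a factor of order $\sqrt{\ln(1/\delta)}$ when $N$ is large.

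**Approach:** We first show that no distribution-free stopping rule is harder to remove than this one. We then build learning problems in which such waiting times matter. Table 1 summarizes the outcome.

| Problems | Learners | Attained | Never exceeded |
|---|---|---|---|
| distribution-free tasks | unrestricted | $\ln^{1/2}\frac1\delta$ | $\ln^{1/2}\frac1\delta$ |
| binary pac, $2\le d<\infty$ | subsample | $\min\{\ln^{1/2}\frac1\delta,\ \ln\frac1\epsilon\}$ | $\min\{\ln^{1/2}\frac1\delta,\ \ln\frac1\epsilon\}$ |
| binary pac, $2\le d<\infty$ | replay | $\min\{\ln^{1/3}\frac1\delta,\ \ln\frac1\epsilon\}$ | $\min\{\ln^{1/2}\frac1\delta,\ \ln\frac1\epsilon\}$ |
| multiclass pac | proper | $\ln^{1/3}\frac1\delta$ | $\ln^{1/2}\frac1\delta$ |

Table 1: The largest advantage, up to absolute constants, for small $\epsilon$ and $\delta$. The attaining problems depend on $\epsilon$ and $\delta$.

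## 2 Removing the stopping rule

Let $L$ be a sequential learner whose sample size $T$ has mean at most $n$ under every $P\in\mathcal P$.

**Obvious approach:** Run $L$ on disjoint blocks of $O(n)$ examples until one run halts. With $r$ blocks, the chance that no run halts is $e^{-\Omega(r)}$.

**Better approach:** Pool the blocks and reshuffle them between runs (Figure 1). We will see that the chance of a pool on which $L$ rarely halts is only $e^{-\Omega(r^2)}$.

> **Procedure Shuffle** $(L,n,\delta)$
>
> SET $w=\lfloor 12n\rfloor$ and $r=\lceil 4\sqrt{\ln(4/\delta)}\,\rceil$. Draw $m=rw$ examples.
>
> REPEAT $\lceil\ln(4/\delta)\rceil$ times: permute the examples uniformly at random and run $L$, with fresh coins, on the first $w$. If it halts, return its output.
>
> RETURN a fixed permitted output if no run has halted.

Figure 1: Procedure Shuffle

If $L$ is a proper, subsample or replay learner, then so is Shuffle. In the last two cases the fixed output is the value of $H$ on the empty list.

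**Theorem 1** *For any distribution-free task and $0<\delta<1/2$, if $L$ fails with probability at most $\delta$, then* Shuffle *fails with probability at most $2\delta$. Hence, for unrestricted, proper, subsample or replay learners,*

$$
n^*(\delta)\ \ge\ \frac{m^*(2\delta)}{60\sqrt{\ln(4/\delta)}} .
$$

The idea is that a sample conditioned on a symmetric event still looks locally like a mixture of i.i.d. samples, unless the event is very rare. On such a mixture, $L$ must halt. The next lemma adapts the chain-rule method used for conditional limit theorems, correlation rounding and finite de Finetti theorems [Csiszár, 1984; Raghavendra and Tan, 2012; Berta, *et al.*, 2023].

**Lemma 1** *Let $P\in\mathcal P$, and let $F$ be a permutation-invariant event with $P^m(F)>0$. Let $\mu_u$ be the law of the first $u$ examples conditioned on $F$. There are numbers $0\le a_0\le\dots\le a_{m-1}$ with sum $\ln(1/P^m(F))$, and random distributions $Q_0,\dots,Q_{m-1}\in\mathcal P$, such that*

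$$
\mathrm{KL}\big(\mu_u\,\big\|\,E\,Q_j^u\big)\ \le\ \Delta_{j,u}:=\sum_{i=0}^{u-1}(a_{j+i}-a_j)
\qquad\text{whenever } j+u\le m .
$$

*Proof.* Let $(Z_1,\dots,Z_m)$ have law $\mu_m$, which is exchangeable. The density $f_j$ of $\mu_j$ with respect to $P^j$ is at most $1/P^m(F)$. Put $b_j=E\ln f_j(Z_1,\dots,Z_j)$ and $a_j=b_{j+1}-b_j$. Then $b_0=0$, $b_m=\ln(1/P^m(F))$, and $a_0=\mathrm{KL}(\mu_1\|P)\ge0$.

Given $Z_1,\dots,Z_j$, let $Q_j$ be the conditional law of the next example, and let $\nu$ be that of the next $u$ examples. The density $dQ_j/dP=f_{j+1}/f_j$ is almost surely a bounded function of the next example, so $Q_j\in\mathcal P$. Moreover,

$$
\ln\frac{d\nu}{dQ_j^u}=\ln\frac{f_{j+u}}{f_j}-\sum_{i=1}^u\ln\frac{dQ_j}{dP}(Z_{j+i}).
$$

By exchangeability, every term of the sum has mean $a_j$. Therefore

$$
E\,\mathrm{KL}(\nu\|Q_j^u)=b_{j+u}-b_j-ua_j=\Delta_{j,u}.
$$

The case $u=2$ gives $a_{j+1}\ge a_j$. Since $E\nu=\mu_u$, joint convexity of relative entropy gives the stated inequality. ∎

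*Proof of Theorem 1.* Fix $P$. Given the sample $S$, let $\varphi(S)$ be the probability that a single run halts. Let $\psi(S)$ be the probability that it halts with an unacceptable output. A shuffled sample is i.i.d., so $E\psi\le\delta$.

The event $F=\{\varphi<2/3\}$ is permutation-invariant. We claim that $P^m(F)\le\delta/4$. By Markov's inequality, $\Pr\{T>w\}<1/12$ under every member of $\mathcal P$. In particular, $F$ is empty if $w=0$. So assume $w\ge1$ and $P^m(F)>0$.

On input drawn from $\mu_w$, the learner $L$ fails to halt with probability more than $1/3$. On input drawn from $EQ_j^w$, it does so with probability at most $1/12$. The two laws are thus at total variation distance at least $1/4$. Pinsker's inequality and Lemma 1 give

$$
\Delta_{j,w}\ge 1/8\qquad(0\le j\le m-w).
$$

By monotonicity, $a_{j+w}\ge a_j+1/(8w)$ whenever $j+w<m$. Hence $a_{sw}\ge s/(8w)$ for $s<r$, and

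$$
\ln\frac1{P^m(F)}=\sum_{s=0}^{r-1}\big(wa_{sw}+\Delta_{sw,w}\big)
\ \ge\ \sum_{s=0}^{r-1}\frac{s+1}{8}\ \ge\ \frac{r^2}{16}\ \ge\ \ln\frac4\delta .
$$

This proves the claim.

Now let $S\notin F$. No run halts with probability at most $3^{-\ln(4/\delta)}\le\delta/4$. The probability that a run returns an unacceptable output is at most $\psi(S)/\varphi(S)\le\frac32\psi(S)$. The total failure probability is therefore at most $\delta/4+\delta/4+3\delta/2=2\delta$. Finally, $rw\le60n\sqrt{\ln(4/\delta)}$. ∎

## 3 Attainable savings

We now construct problems with a large advantage. In each construction, $\epsilon$ and $\delta$ are fixed first, and a size parameter $n$ tends to infinity. All $o(1)$ terms are uniform over targets and distributions. We identify a binary concept with its set of positive points.

**Illustration:** For the kind of learner that Schuurmans and Greiner studied, the answer is determined in both parameters.

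**Theorem 2** *Let $\epsilon\le1/8$ and $\delta\le1/200$. Over binary classes of finite VC dimension $d\ge2$ and consistent hypothesizers, the supremum of the advantage for subsample learners is*

$$
\Theta\big(\min\{\sqrt{\ln(1/\delta)},\ \ln(1/\epsilon)\}\big).
$$

*The upper bound also holds for replay learners and proper learners.*

*Proof of the upper bound.* Theorem 1 gives the first term. Procedure F needs only $O((d\ln\frac1\epsilon+\ln\frac1\delta)/\epsilon)$ examples [Blumer, *et al.*, 1989]. For the second term, it thus suffices to show that a learner with expected sample size at most $n$ has $n=\Omega((d+\ln\frac1\delta)/\epsilon)$.

Cutting the learner off after $\lfloor200n\rfloor$ examples gives a fixed-size learner that fails with probability at most $1/100$. Such a learner needs $(d-1)/(32\epsilon)$ examples [Ehrenfeucht, *et al.*, 1989], so $n=\Omega(d/\epsilon)$.

Next, take two concepts that agree at a point $x_0$ and differ at a point $x_1$. When all mass is on $x_0$, the learner halts within $2n$ examples with probability at least $1/2$. For one of the two targets, it halts this early and mislabels $x_1$ with probability at least $1/4$. Moving mass $2\epsilon$ to $x_1$ shows that $\delta\ge\frac14(1-2\epsilon)^{2n}\ge\frac14e^{-8\epsilon n}$. ∎

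*Proof of the lower bound.* We use a class of the type studied by Auer and Ortner [2007]. Split a domain $V$ of $n^2$ points into $n$ equal *cells*. Let $C_0$ contain all unions of at most $d=\lceil2\epsilon n\rceil$ cells. For a list $\sigma$ of examples, define:

- $\mathrm{cl}(\sigma)$, the union of the cells that contain a positive example;
- $\mathrm{miss}(\sigma)$, the union of the first $d$ cells that contain no example, or $\emptyset$ if there are fewer than $d$ such cells.

Let $H(\sigma)=\mathrm{cl}(\sigma)$ if $\sigma$ contains a positive example or a repeated point. Otherwise let $H(\sigma)=\mathrm{miss}(\sigma)$. This hypothesizer is consistent.

The sequential learner waits for a repeat, draws $2n$ more examples, and applies $H$ to everything it has seen. By (1), its expected sample size is at most $4n$ for large $n$. Its output is consistent with the first $2n$ examples, and is one of at most $2^d$ unions of the target's cells. So it fails with probability at most $2^de^{-2\epsilon n}=o(1)$.

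For fixed-size learners, take the empty target, the uniform distribution, and $\lfloor Kn\rfloor$ examples, where $K\le\frac12\ln\frac1\epsilon$ is fixed. The number of unvisited cells has mean $(e^{-K}+o(1))n$ and variance at most $n$. Since $e^{-K}\ge\sqrt\epsilon>2\epsilon$,

$$
\Pr\{\text{at least } d \text{ cells are unvisited}\}=1-o(1). \tag{2}
$$

Choose $K=\min\{\sqrt{\ln(1/\delta)},\ \frac12\ln\frac1\epsilon\}$. The sample has no repeat with probability $e^{-K^2/2}+o(1)\ge\sqrt\delta-o(1)$. When both events occur, *every* subsample leads $H$ to a hypothesis of error at least $2\epsilon$. As $\sqrt\delta>2\delta$, we get $m^*(2\delta)\ge Kn$ for large $n$. The advantage is at least $K/4$. ∎

**Explanations:** There are two natural objections to this example. First, a learner could satisfy $H$ by submitting one observation twice. Second, it could ignore $H$ altogether. The next two theorems show that an unbounded advantage survives the first freedom and, given enough labels, the second.

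**Theorem 3** *For $\epsilon\le1/8$ and $\delta\le1/200$, there are a finite binary class and a consistent hypothesizer for which the advantage for replay learners is $\Omega(\min\{\ln^{1/3}(1/\delta),\ \ln(1/\epsilon)\})$.*

**Theorem 4** *For every $\epsilon\in(0,1)$ and $\delta\le1/200$, there is a multiclass concept class, with finite domain and label set, for which the advantage for proper learners is $\Omega(\ln^{1/3}(1/\delta))$.*

The implied constants are absolute. By Theorem 2, the bound in Theorem 3 is optimal whenever $\ln(1/\delta)\ge\ln^3(1/\epsilon)$.

Both proofs replace the repeat by a coincidence among three *distinct* points, which copying cannot produce. A widely spread distribution soon yields such a coincidence. A concentrated distribution may avoid it forever. In that case, however, the points already seen carry extra mass, and correcting a hypothesis on them pushes its error just below $\epsilon$.

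**Construction:** Let $t$ be a large power of two, and put

$$
n=t^8,\qquad N=n^2,\qquad k=t^7,\qquad \tau=t^{-13},\qquad g=k\tau=t^{-6}.
$$

Let $V$ be the field with $N$ elements. Given a distribution $p$ on $V$, call a point $i$ *light* if $p_i\le\tau$. Write $c_0=2^{-14}$.

**Lemma 2** *Fix $K>0$. For large $t$ there is a family of three-element subsets of $V$, called* edges, *such that:*

*(a) if the light points of $p$ have total mass at least $1/2$, then $n$ draws from $p$ contain an edge with probability at least $c_0$;*

*(b) $\lfloor Kn\rfloor$ uniform draws contain no edge with probability at least $e^{-3K^3}$.*

*Proof.* Make each triple an edge independently with probability $n^{-3}$, and put $s=t^{13}/4$. The following properties hold with probability $1-o(1)$.

1. Every point lies in at most $n$ edges. The mean is at most $n/2$, so Chernoff's bound and a union bound apply.
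2. Every pair lies in at most 4 edges. A given pair violates this with probability at most $(N/n^3)^5=t^{-40}$, and there are fewer than $t^{32}$ pairs.
3. Every set of $s$ points contains at least $s^3/(24n^3)$ edges. By Chernoff's bound, a given set violates this with probability $e^{-\Omega(t^{15})}$, and there are $e^{O(t^{13}\ln t)}$ sets.

Fix a family with these properties.

(a) Let $\alpha$ be the sum of $p_ip_jp_l$ over the edges $\{i,j,l\}$ made of light points. Form a random set by including each light point $i$ independently with probability $p_i/\tau$. Its expected size is at least $2s$, so by Chebyshev's inequality it has at least $s$ points with probability at least $1/2$. Its expected number of edges is $\alpha/\tau^3$. Property 3 therefore gives

$$
\alpha\ge\frac{(s\tau)^3}{48n^3}=\frac1{3072\,n^3}.
$$

Let $Y$ count the triples of draws that form an edge of light points. Then $EY=n(n-1)(n-2)\alpha\ge1/6144$. Condition on the values of one such triple. The expected number of other such triples is:

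- at most $EY$ among those that share no draw with it;
- at most $3n^2\cdot n\tau^2=3t^{-2}$ among those that share one draw, by property 1;
- at most $3n\cdot4\tau=12t^{-5}$ among those that share two draws, by property 2.

Thus $E[Y^2]\le EY(2+EY)$, and $\Pr\{Y>0\}\ge (EY)^2/E[Y^2]\ge c_0$.

(b) By property 1 there are at most $n^3/3$ edges. Let $U$ contain each point independently with probability $2K/n$. Decreasing events are positively correlated [Harris, 1960], so $U$ is edge-free with probability at least

$$
(1-8K^3/n^3)^{n^3/3}=e^{-8K^3/3}-o(1).
$$

Also $|U|\ge Kn$ with probability $1-o(1)$. Given their sizes, $U$ and the set of drawn points are both uniform subsets of $V$. They can thus be coupled so that $U$ contains all drawn points with probability $1-o(1)$. This proves (b). ∎

Fix a set $A_0\subseteq V$ of size $\lceil\epsilon(1+g/100)N\rceil$. Let $A_1,\dots,A_M$ list its images under the $M=N(N-1)$ invertible affine maps of $V$. A *patch* is a set $A_j\setminus B$ with $|B|\le k$. For large $t$, we have $\epsilon gN/100>k$, and so

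$$
\text{each patch has more than }\epsilon N\text{ points, and there are at most }N^2(N+1)^k=e^{o(n)}\text{ patches.} \tag{3}
$$

A *round* consists of $2n$ draws from $p$, together with an independent uniform choice $A$ from the list $A_1,\dots,A_M$. Let $B$ be the set of the first $k$ draws. The round is *crowded* if at least $gn/8$ of its last $n$ draws lie in $B$.

**Lemma 3** *For large $t$, and uniformly in $p$:*

*(a) with probability at least $c_0$, a round contains an edge or is crowded;*

*(b) the probability that a round is crowded and $p(A\setminus B)>\epsilon-\epsilon g/32$ is $o(1)$.*

*Proof.* Let $q_i=(1-p_i)^k$ and $G=Ep(B)=\sum_ip_i(1-q_i)$. Since $kp_iq_i\le1-q_i$, we have $\sum_ip_i^2q_i\le G/k$.

The events $\{i\notin B\}$ are pairwise nonpositively correlated. So are the events $\{i\in A\}$, because the affine group is doubly transitive. Each of the latter has probability $\rho=|A_0|/N\le\epsilon(1+g/64)$. As $A$ and $B$ are independent, the events $\{i\in A\setminus B\}$ are also pairwise nonpositively correlated. Hence

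$$
\operatorname{Var}p(B)\le G/k,\qquad \operatorname{Var}p(A\setminus B)\le G/k,\qquad Ep(A\setminus B)=\rho(1-G).
$$

The fraction of the last $n$ draws that lie in $B$ has mean $G$ and variance at most $G/n+G/k\le2G/k$. Note that $kg=t$. By Chebyshev's inequality, the round is crowded with probability at least $1-32/t$ if $G\ge g/4$, and at most $32/t$ if $G<g/16$.

(a) If the light points have mass at least $1/2$, apply Lemma 2(a). Otherwise $G\ge\frac12(1-e^{-g})\ge g/4$.

(b) We may assume $G\ge g/16$. Then $\rho(1-G)\le\epsilon(1+G/4)(1-G)\le\epsilon(1-3G/4)$. By Chebyshev's inequality,

$$
\Pr\{p(A\setminus B)>\epsilon(1-G/2)\}\le\frac{16}{\epsilon^2kG}\le\frac{256}{\epsilon^2t}.
$$

Finally, $\epsilon(1-G/2)\le\epsilon-\epsilon g/32$. ∎

Both learners below play independent rounds until they halt. We will check that each round halts with probability at least $c_0$, and returns a bad hypothesis with probability $o(1)$. The overall failure probability is then $o(1)/c_0$, so for large $t$

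$$
n^*(\delta)\le2n/c_0. \tag{4}
$$

Let $\beta$ denote the probability that an example has a nonzero label. We will also use the fact that

$$
\text{if }\beta>\epsilon g/32,\text{ a round has only zero labels with probability at most }e^{-\epsilon t^2/16}=o(1). \tag{5}
$$

*Proof of Theorem 3.* Divide $V$ into cells as in Theorem 2, and let $C$ consist of $C_0$ and all patches. On a list $\sigma$, the hypothesizer follows the first rule that applies.

1. If $\sigma$ has a positive example, return a consistent patch if there is one, and $\mathrm{cl}(\sigma)$ otherwise.
2. If the points of $\sigma$ contain an edge, return $\emptyset$.
3. If the points of $\sigma$ form a set $B$ with $|B|\le k$, return $A_j\setminus B$, where $j$ is congruent to the length of $\sigma$ modulo $M$.
4. Return $\mathrm{miss}(\sigma)$.

On a realizable list, each rule returns a consistent member of $C$.

The sequential learner acts as follows. If the round has a positive example or an edge, it applies $H$ to the round. Otherwise, if the round is crowded, it returns $A\setminus B$. It obtains this set from rule 3, by padding the first $k$ examples with copies. In all other cases it starts a new round. By Lemma 3(a), each round halts with probability at least $c_0$.

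An output of the first type is consistent with the round. It is a patch, or the empty set, or (when the target lies in $C_0$) a union of the target's cells. By (3), such an output has error above $\epsilon$ with probability at most $(e^{o(n)}+2^d)e^{-2\epsilon n}=o(1)$. An output of the second type has error at most $p(A\setminus B)+\beta$. By Lemma 3(b) and (5), a bad output of this type has probability $o(1)$. So (4) holds.

Now take the empty target, the uniform distribution, and $\lfloor Kn\rfloor$ examples, where

$$
K=\min\Big\{\big(\tfrac16\ln\tfrac1\delta\big)^{1/3},\ \tfrac12\ln\tfrac1\epsilon\Big\}.
$$

By Lemma 2(b) and (2), with probability at least $\sqrt\delta-o(1)>2\delta$ the sample is edge-free and misses at least $d$ cells. Every list formed from such a sample, with or without copies, yields a patch or a union of $d$ cells. Each of these has error above $\epsilon$. Hence $m^*(2\delta)\ge Kn$, and the advantage is at least $c_0K/2$. ∎

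To dispense with the hypothesizer, we arrange for an edge to *reveal* the target. We combine the secret-sharing scheme of Ito *et al.* [1987] with concepts that announce their own names, as in [Daniely and Shalev-Shwartz, 2014]. Jafar *et al.* [2025] use secret sharing for a different multiclass lower bound.

*Proof of Theorem 4.* Let $\mathcal J$ be the family of all edge-free subsets of $V$. A *key* is a vector $\theta\in\{0,1\}^{\mathcal J}$. For each $i\in V$, put

$$
x_i(\theta)=\big(i,\ (\theta_J)_{J\in\mathcal J,\ i\notin J}\big).
$$

The domain consists of all such pairs, and we call $i$ the *location* of the pair. The labels are $0$, the keys and the patches. The class has two types of concept:

- for each key $\theta$, the concept $c_\theta$ gives label $0$ to the points $x_i(\theta)$, $i\in V$, and label $\theta$ to all other points;
- for each patch $W$, the concept $c_W$ gives label $W$ to the points located in $W$, and label $0$ to all other points.

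No $J\in\mathcal J$ contains an edge. So the three points $x_i(\theta)$ located on an edge display every coordinate of $\theta$ between them.

Apply the definition of a round to the locations of the examples, with $p$ their distribution. The sequential learner follows the first rule that applies.

1. If some label is nonzero, return the concept it names.
2. If some $c_W$ is consistent with the round, return it.
3. If the locations contain an edge, read off $\theta$ and return $c_\theta$.
4. If the round is crowded, return $c_{A\setminus B}$.
5. Start a new round.

By Lemma 3(a), each round halts with probability at least $c_0$. Rule 1 returns the target. Rule 2 returns a bad hypothesis with probability at most $e^{o(n)}e^{-2\epsilon n}$. Rule 3 is reached only if the target is some $c_\theta$ and every observed point has the form $x_i(\theta)$, so it too returns the target. The output of rule 4 has error at most $p(A\setminus B)+\beta$, and Lemma 3(b) and (5) apply as before. So (4) holds.

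For the lower bound, choose $\theta$ uniformly. Take the target $c_\theta$ and the uniform distribution on $\{x_i(\theta):i\in V\}$. Give a proper learner $\lfloor Kn\rfloor$ examples, where $K=(\frac16\ln\frac1\delta)^{1/3}$.

The locations are uniform and independent of $\theta$. By Lemma 2(b), they form an edge-free set $J$ with probability at least $\sqrt\delta$. Condition on such a sequence of locations. No observed point displays the bit $\theta_J$, so this bit is independent of the learner's output.

If the output is some $c_W$, its error is $|W|/N>\epsilon$. If the output is some $c_{\theta'}$, then $\theta'_J\ne\theta_J$ with probability $1/2$. In that case $x_i(\theta')\neq x_i(\theta)$ for every $i\notin J$, so the error is at least $1-Kn/N>\epsilon$.

Thus, for some $\theta$, the learner fails with probability at least $\sqrt\delta/2>2\delta$. Hence $m^*(2\delta)\ge Kn$, and the advantage is at least $c_0K/2$. ∎

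## 4 Additional results

**Unrestricted learners:** The square root in Theorem 1 is needed even when the output is not restricted in any way.

**Theorem 5** *For $\delta\le10^{-5}$, there is a distribution-free task on a finite set for which the advantage for unrestricted learners is at least $\frac14\sqrt{\ln(1/\delta)}$.*

*Proof.* Let $N$ be large and even, and put $\lambda=\sqrt{\delta/3}$. Given examples from any distribution $p$ on $N$ points, the task is to name a point $x$ with $p_x\ge\lambda/N$.

The sequential learner names the first repeated point. By (1), it uses at most $2\sqrt N$ examples on average. It names $x$ at time $u+2$ with probability at most $(u+1)p_x^2\Pr\{T_0>u\}$. For uniform $p$ we have

$$
\sum_u\frac uN\Pr\{T_0>u\}=1,\qquad \sum_u\Pr\{T_0>u\}\le N+1.
$$

So, by (1), the learner names $x$ with probability at most $3Np_x^2$ under any $p$. Summing over the unacceptable points bounds its failure probability by $3\lambda^2=\delta$.

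Now let $U$ be a uniformly random half of the points. Give mass $\lambda/(2N)$ to each point of $U$, and mass $(2-\lambda/2)/N$ to each other point. Put $K=\frac12\sqrt{\ln(1/\delta)}$. All masses are at most $2/N$, so $\lfloor K\sqrt N\rfloor$ draws are distinct with probability at least $e^{-K^2}-o(1)=\delta^{1/4}-o(1)$.

Fix a sample of distinct points, and any point $x$. If $x\notin U$, exchanging $x$ for a member of $U$ multiplies the likelihood by at least $\lambda/(4-\lambda)$. There are $N/2$ such exchanges out of each set that omits $x$, and $N/2$ into each set that contains $x$. The posterior probability that $x\in U$ is therefore at least $\lambda/4$.

So every learner with this sample size fails, for some $U$, with probability at least $\delta^{3/4}/(4\sqrt3)-o(1)>2\delta$. The advantage is at least $K/2$. ∎

**Special cases:** Among rules that ignore the order of the data, waiting for a repeat has the heaviest possible tail, down to the constant in the exponent.

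**Theorem 6** *Let $T$ be a nonrandomized stopping time such that each event $\{T>m\}$ is invariant under permutations of the first $m$ examples. Suppose that $ET\le n$ throughout a distribution-free family, where $n\ge1$. Then, throughout the family,*

$$
\Pr\{T>m\}\le\exp\Big(-\Big(\frac\pi4-o(1)\Big)\frac{m^2}{n^2}\Big)\qquad\text{as }m/n\to\infty,
$$

*where the $o(1)$ term depends only on $m/n$. The constant $\pi/4$ is optimal.*

*Proof.* Fix $0<\gamma<\pi/2$. Choose $x_0$ with $\int_0^{x_0}e^{-\gamma x^2/2}dx>1$, put $w=\lceil x_0n\rceil$, and let $m\ge2w$. We may assume that $F=\{T>m\}$ has positive probability, and apply Lemma 1 to it.

The law $\mu_u$ is supported on $\{T>u\}$, so $EQ_j^u\{T>u\}\ge e^{-\Delta_{j,u}}$. Summing over $u$ gives

$$
n\ge\sum_{u=0}^we^{-\Delta_{j,u}}\qquad(j\le m-w).
$$

If $a_{j+i}-a_j\le\gamma i/n^2$ for all $i<w$, then $\Delta_{j,u}\le\gamma u^2/(2n^2)$ for all $u\le w$. The sum would then exceed $n$. So from each $j\le m-w$ there is a step $1\le i<w$ with $a_{j+i}-a_j>\gamma i/n^2$.

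Chain these steps, starting from $0$. By monotonicity, $a_j\ge\gamma(j-w)/n^2$ for all $j\le m-w$. Hence

$$
\ln\frac1{P^m(F)}=\sum_ja_j\ge\frac{\gamma(m-2w)^2}{2n^2}.
$$

Let $m/n\to\infty$, and then let $\gamma\to\pi/2$.

For optimality, take $T_0$ on $N$ points, with $n=2+\sqrt{\pi N/2}$. Under the uniform distribution, $\Pr\{T_0>Kn\}\to e^{-\pi K^2/4}$ as $N\to\infty$, for every fixed $K$. ∎

**Range of applicability:** Shuffle never evaluates a hypothesis. Theorem 1 therefore also covers agnostic learning, arbitrary losses, and criteria that cannot be checked from data. It calls $L$ only $\lceil\ln(4/\delta)\rceil$ times. It does need the bound on $ET$ to survive reweighting. Under a single known distribution, the wait for an event of probability $1/n$ has mean $n$ and only an exponential tail.

## 5 Conclusion

**Research directions:** For replay learners and for proper multiclass learners, we have shown only that the exponent of $\ln(1/\delta)$ lies between $1/3$ and $1/2$. We do not know whether the advantage can be unbounded for *binary* proper learners that are free of any hypothesizer.

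Our examples are large and artificial, and they make no claim about Procedure S on halfspaces. Theorems 3 and 4 also rely on holding both learners to exactly the same $\epsilon$, since a patch exceeds that error by only $o(1)$. It would be useful to know whether any familiar concept class shows the same effects.

**Contributions:** We have proved a lower bound on expected sample size that applies to each distribution-free task separately. Up to a doubling of the failure probability, a stopping rule saves at most a factor $O(\sqrt{\ln(1/\delta)})$, and this order is attained. For subsample learners of binary classes, we have determined the largest advantage in both $\epsilon$ and $\delta$. In particular, when $\delta$ is small enough, the full factor $\ln(1/\epsilon)$ can separate the best sequential learner from the best fixed-size learner built on the same hypothesizer, even if examples may be replayed.

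## References

[Auer and Ortner, 2007] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163, 2007.

[Berta, *et al.*, 2023] M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360, 2023.

[Blumer, *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36:929–965, 1989.

[Bousquet, *et al.*, 2020] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[Csiszár, 1984] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793, 1984.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

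[Ehrenfeucht, *et al.*, 1989] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[Fawzi, *et al.*, 2022] O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir. Sequential algorithms for testing identity and closeness of distributions. arXiv:2205.06069, 2022.

[Hanneke, 2016] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17:1–15, 2016.

[Harris, 1960] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[Haussler, *et al.*, 1991] D. Haussler, M. Kearns, N. Littlestone, and M. Warmuth. Equivalence of models for polynomial learnability. *Information and Computation*, 95:129–161, 1991.

[Ito, *et al.*, 1987] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *IEEE Globecom*, 1987.

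[Jafar, *et al.*, 2025] S. Jafar, J. Asilis, and S. Dughmi. Local regularizers are not transductive learners. In *COLT*, 2025.

[Luby, *et al.*, 1993] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47:173–180, 1993.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[Schuurmans and Greiner, 1995a] D. Schuurmans and R. Greiner. Practical PAC learning. In *IJCAI-95*, 1995.

[Schuurmans and Greiner, 1995b] D. Schuurmans and R. Greiner. Sequential PAC learning. In *COLT-95*, pages 377–384, 1995.

[Valiant, 1984] L. Valiant. A theory of the learnable. *CACM*, 27(11):1134–1142, 1984.
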